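# Optimal Multipoint Methods for Structured Nonlinear Systems and the Separating Vector Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a single equation, one derivative and $n-1$ function values give the optimal order $2^{n-1}$. We ask on which classes of systems the same information gives the same order. The classes considered consist of the maps whose second derivative takes values in a prescribed linear space $S$. In $\mathbb R^m$, for methods with Borel rules and one Jacobian at the starting point, we prove that optimal methods exist for every $n$ if and only if some vector $e$ satisfies $B(e,e)\ne0$ for all nonzero $B\in S$. If there is no such vector, three evaluations give order at most three. If, in addition, the class is not purely polynomial and the first substep is superlinear, then $n\ge4$ evaluations give order at most $7\cdot2^{n-4}$, and this bound is attained on some class. The optimal methods also work in Banach spaces when $S$ is closed and such vectors are generic, with an explicit radius of convergence and error bounds. As an application, every system built from affine maps and smooth functions of one variable can be solved near a regular zero with order $2^{n-1}$, provided that these functions can be evaluated individually.

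**Keywords:** multipoint methods; optimal order; Banach spaces; divided differences; Kergin interpolation

**MSC:** 65H10; 65J15; 41A25; 65Y20

## 1. Introduction

We consider the approximation of a regular zero $\alpha$ of

$$F(x)=0, \tag{1}$$

where $F$ maps an open convex subset $D$ of a real Banach space $X$ into a real Banach space $Y$. Regular means that $F'(\alpha)$ has a bounded inverse.

For a single equation, Kung and Traub [1] constructed iterations without memory of order $2^{n-1}$ from one derivative and $n-1$ function values. Colbrook [2] has proved their conjecture that $n$ evaluations give no higher order, and Castro Marín [3] has established the corresponding upper bound for systems. These results do not say on which systems the bound is reached.

Sharma, Argyros and Kumar [4] carried an optimal scalar family to Banach spaces. Their first method is

$$
\begin{aligned}
y&=x-F'(x)^{-1}F(x),\\
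z&=y-(2F[y,x]-F'(x))^{-1}F(y),\\
x_+&=z-(2F[z,y]-F[z,x])^{-1}F[z,y]F[z,x]^{-1}F(z).
\end{aligned}\tag{2}
$$

They proved local convergence and observed order eight in tests. However, each operator $F[\cdot,\cdot]$ is additional information, comparable to a Jacobian. The order can also drop, as was noticed for related methods in [5]; in Example 1 below it is six. Schemes with one Jacobian and no such operators have been proposed as optimal for general systems [6], but Example 2 shows that they cannot have optimal order on all systems in the sense of Section 3.

We therefore ask which structure makes optimal order possible. Let $S$ be a closed linear space of bounded symmetric bilinear maps $X\times X\to Y$, and let $\mathcal F(S)$ be the class of smooth maps satisfying

$$F''(x)\in S\quad\text{for all }x\in D.$$

The affine part of $F$ is arbitrary and unknown. Such classes describe semilinear equations, sparsity patterns of the nonlinear terms, network equations and gradient nonlinearities. Borrowing a term from operator theory, we call $e\in X$ a **separating vector** for $S$ if

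$$B\in S,\quad B(e,e)=0\quad\Longrightarrow\quad B=0.$$

The results are as follows.

- If separating vectors are generic, then one Jacobian and $n-1$ values give order $2^{n-1}$ for every $n$ (Theorem 1). In finite dimension, one separating vector suffices.
- In finite dimension, for Borel methods with one Jacobian at the starting point, a separating vector is already necessary for order four with three evaluations. On a class that is not purely polynomial, it is necessary for optimality at any single $n\ge3$ among methods with a superlinear first substep (Theorems 2 and 3).
- A system built from affine maps and functions of one variable acquires a separating vector when its intermediate values are treated as unknowns (Theorem 4).

For instance, let $F(x)=Lx+(\varphi_i(x_i))_{i=1}^m$, where neither the matrix $L$ nor the functions $\varphi_i$ are known. With componentwise products and quotients, put

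$$c_u=\frac{F(u)-F(x)-F'(x)(u-x)}{(u-x)^2}.$$

When the denominators are nonzero, the eighth order member of our family is

$$
\begin{aligned}
y&=x-F'(x)^{-1}F(x),\\
z&=y-\big(F'(x)+\operatorname{diag}[2c_y(y-x)]\big)^{-1}F(y),\\
x_+&=z-\Big(F'(x)+\operatorname{diag}\Big[2c_z(z-x)+\frac{c_z-c_y}{z-y}(z-x)^2\Big]\Big)^{-1}F(z).
\end{aligned}\tag{3}
$$

It uses only $F(x)$, $F'(x)$, $F(y)$ and $F(z)$.

Several ingredients are known. For $m=1$, (3) is the Hermite interpolation scheme found, for example, in [7]. The interpolant we use is Kergin's [8], in the form given by Micchelli [9]. Secant approximations of the individual elements of a function appear in [10] and in [11], where the order is $(1+\sqrt5)/2$. Intermediate values are used as unknowns in the lifted Newton method [12]. Bounding the order through perturbations that leave the data unchanged goes back to [1,13], and conditioning a Gaussian measure on adaptive data is standard [14]. To our knowledge, the separating vector criterion and the resulting optimal methods are new.

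Section 2 constructs the methods and proves their local convergence. Section 3 establishes the upper bounds on the order and the classification. Examples are given in Section 4 and applications in Section 5.

## 2. Local Convergence

We use the divided differences

$$F[a_0,\dots,a_j]=\int_{\Sigma_j}F^{(j)}(t_0a_0+\dots+t_ja_j)\,dt,$$

where $\Sigma_j$ is the standard simplex, with total mass $1/j!$. Each is a symmetric $j$-linear map that does not depend on the order of the nodes. For any list $Z$ of nodes, possibly empty, the fundamental theorem of calculus gives

$$F[Z,a,b](a-b,\cdot,\dots,\cdot)=F[Z,a]-F[Z,b]. \tag{4}$$

Given $x_0,\dots,x_k$, define

$$P_k(x)=F(x_0)+F'(x_0)(x-x_0)+\sum_{j=1}^kF[x_0,x_0,x_1,\dots,x_j](x-x_0,x-x_0,x-x_1,\dots,x-x_{j-1}).$$

Induction with (4) yields

$$F(x)-P_k(x)=F[x_0,x_0,x_1,\dots,x_k,x](x-x_0,x-x_0,x-x_1,\dots,x-x_k). \tag{5}$$

For a general system, function values do not determine $P_k$, because one cannot divide by the vector $a-b$ in (4). Separating vectors make this division possible.

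**Lemma 1.** *Let $F\in C^{k+1}$, $k\ge1$, with $F''(x)\in S$ on $D$. Suppose that $x_i-x_j$ is separating for $0\le j<i\le k$. Then $P_k$ is determined by $S$, the nodes, $F'(x_0)$ and $F(x_0),\dots,F(x_k)$.*

**Proof.** For $j\ge2$, let $S_j$ consist of the bounded symmetric $j$-linear maps $T$ such that $T(v_1,\dots,v_{j-2},\cdot,\cdot)\in S$ for all $v_i$. Since $S$ is closed, the derivatives and divided differences of order $j$ belong to $S_j$.

If $e$ is separating, then $T\mapsto T(e,\cdot,\dots,\cdot)$ is injective on $S_j$. Indeed, if this contraction is zero, each $T(v_1,\dots,v_{j-2},\cdot,\cdot)$ vanishes at $(e,e)$, and hence is zero.

By (5) with $k=0$, the map $F[x_0,x_0,x_i]$ is the unique $B\in S$ with

$$B(x_i-x_0,x_i-x_0)=F(x_i)-F(x_0)-F'(x_0)(x_i-x_0).$$

Equation (4) and the injectivity just proved now determine every $F[x_0,x_0,x_{i_1},\dots,x_{i_l}]$ with distinct positive indices, by induction on $l$. □

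Fix $n\ge2$ and a scale parameter $\kappa>0$. One iteration of the **method $M_n$** takes $x_0$ to $x_{n-1}$. It returns $x_0$ if $F(x_0)=0$. Otherwise, for $k=0,\dots,n-2$, it computes

$$\tilde x_{k+1}=x_k-P_k'(x_k)^{-1}F(x_k). \tag{6}$$

If $k=n-2$, or if all the differences $\tilde x_{k+1}-x_j$ with $j\le k$ are separating, set $x_{k+1}=\tilde x_{k+1}$. In the remaining case, choose $x_{k+1}$ so that all $x_{k+1}-x_j$ are separating and

$$\kappa\|x_{k+1}-\tilde x_{k+1}\|\le(\kappa\|\tilde x_1-x_0\|)^{2^{k+1}}. \tag{7}$$

By Lemma 1, the method uses one Jacobian and $n-1$ values of $F$.

Write $U(\alpha,r)$ for the open ball. The analysis rests on the conditions (A):

$(a_1)$ The separating vectors of $S$ contain a dense $G_\delta$ subset of $X$.

$(a_2)$ $F\in C^n(D)$ and $F''(x)\in S$ for $x\in D$.

$(a_3)$ $\alpha\in D$ is a regular zero of $F$.

$(a_4)$ There is $\gamma\ge\kappa$ such that, with $r=1/(6\gamma)$, we have $U(\alpha,r)\subset D$ and

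$$\|F'(\alpha)^{-1}F^{(j)}(x)\|\le j!\,\gamma^{j-1}\qquad(x\in U(\alpha,r),\ 2\le j\le n).$$

By Baire's theorem, $(a_1)$ permits the choice in (7). Given $(a_2)$ and $(a_3)$, condition $(a_4)$ holds for every sufficiently large $\gamma$.

**Theorem 1.** *Under the conditions (A), method $M_n$ is well defined for $x_0\in U(\alpha,r)$. With $q=\|x_0-\alpha\|/r$, its substeps satisfy*

$$\|x_k-\alpha\|\le r\,q^{2^k},\qquad 0\le k\le n-1. \tag{8}$$

*Its iterates therefore remain in $U(\alpha,r)$ and converge to $\alpha$ with order at least $2^{n-1}$. Moreover, $\alpha$ is the only zero in this ball.*

**Proof.** Estimate (8) holds for $k=0$. Assume it up to an index $k\le n-2$, and put

$$s=q^{2^k},\qquad \epsilon=\gamma\|x_k-\alpha\|\le\frac s6,\qquad \delta=\|F'(\alpha)^{-1}(F'(x_k)-P_k'(x_k))\|.$$

If $k=0$, then $\delta=0$. For $k\ge1$, differentiate (5) at $x_k$, where its last argument vanishes. Since $\gamma\|x_k-x_j\|\le q^{2^j}/3$, we obtain

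$$\delta\le\gamma^{k+1}\|x_k-x_0\|\prod_{j=0}^{k-1}\|x_k-x_j\|\le\frac{s}{3^{k+1}}\le\frac s9.$$

Consequently $\|F'(\alpha)^{-1}P_k'(x_k)-I\|\le2\epsilon+\delta\le4/9$. Thus $P_k'(x_k)$ is invertible, and $\|P_k'(x_k)^{-1}F'(\alpha)\|\le9/5$.

By (6),

$$P_k'(x_k)(\tilde x_{k+1}-\alpha)=(P_k'(x_k)-F'(x_k))(x_k-\alpha)+\big(F'(x_k)(x_k-\alpha)-F(x_k)\big).$$

Taylor's formula for the last term gives

$$\gamma\|\tilde x_{k+1}-\alpha\|\le\frac95\,\epsilon(\delta+\epsilon)\le\frac{s^2}{12}.$$

In particular, the case $k=0$ shows that $\gamma\|\tilde x_1-x_0\|\le q/6+q^2/12\le q/4$. Since $\kappa\le\gamma$, (7) implies

$$\gamma\|x_{k+1}-\tilde x_{k+1}\|\le(q/4)^{2^{k+1}}\le\frac{s^2}{16}.$$

Adding the two estimates gives $\gamma\|x_{k+1}-\alpha\|\le s^2/6$, which completes the induction.

Finally, for $x\in U(\alpha,r)$ we have $\|F'(\alpha)^{-1}F[x,\alpha]-I\|\le\gamma\|x-\alpha\|<1$. Hence $F(x)=F[x,\alpha](x-\alpha)$ vanishes only at $\alpha$. □

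**Remark 1.** In finite dimension, one separating vector $e$ implies $(a_1)$, because some maximal minor of $B\mapsto B(u,u)$ is a homogeneous polynomial in $u$ that is nonzero at $e$. For the same reason, $u+te$ is separating for all but at most $2\dim S$ values of $t$. The choice in (7) can thus be made by trying finitely many small multiples of $e$, and the rules of $M_n$ can be taken to be Borel.

**Remark 2.** Suppose that the integral divided differences $F[x_i,x_0]$ are also supplied. Then the weaker property "$B(e,\cdot)=0$ implies $B=0$ for $B\in S$" can replace separation in Lemma 1 and Theorem 1. The first step of the recovery becomes $F[x_0,x_0,x_i](x_i-x_0,\cdot)=F[x_i,x_0]-F'(x_0)$.

## 3. Maximal Order

In this section, $X=Y=\mathbb R^m$. An **$n$-evaluation method** receives $x_0$ and evaluates $F(x_0)$ and $F'(x_0)$. It then evaluates $F$ at points $x_1,\dots,x_{n-2}$ and returns $x_{n-1}$. Each $x_k$ is an arbitrary Borel function of $x_0$ and the earlier data. The rules may depend on $S$.

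The method has **order $p$ on $\mathcal F(S)$** if

$$\|x_{n-1}-\alpha\|=O(\|x_0-\alpha\|^p)\qquad(x_0\to\alpha)$$

at every regular zero of every $F\in\mathcal F(S)$. The constant may depend on $F$ and $\alpha$. The method has a **superlinear start** if $x_1-\alpha=o(\|x_0-\alpha\|)$ for every invertible affine $F$. This holds for $M_n$ and for every method that begins with a Newton step.

Put $S_{\mathbb C}=S+iS$. A **rank-one element** is a map

$$w\otimes b^2:(u,v)\mapsto b(u)b(v)w,$$

where $0\ne w\in\mathbb C^m$ and $b:\mathbb R^m\to\mathbb C$ is a nonzero linear functional.

Let $V$ be the finite-dimensional space of polynomial maps $h\in\mathcal F(S)$ of degree at most $n$ with $h(0)=0$ and $h'(0)=0$.

**Theorem 2.** *Fix an $n$-evaluation method, and suppose that one of the following holds.*

*(i) $S_{\mathbb C}$ contains a rank-one element, and $p=2^{n-1}$.*

*(ii) $S$ has no separating vector, $n=3$, and $p=3$.*

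*(iii) $S$ has no separating vector, $S_{\mathbb C}$ contains a rank-one element, $n\ge4$, and $p=7\cdot2^{n-4}$. In addition, either the method has a superlinear start or $S_{\mathbb C}$ is spanned by rank-one elements.*

*Then, for Lebesgue almost every $(\alpha,A,h)\in\mathbb R^m\times GL_m(\mathbb R)\times V$, the method applied to $F(x)=A(x-\alpha)+h(x-\alpha)$ satisfies*

$$\limsup_{x_0\to\alpha}\frac{\|x_{n-1}-\alpha\|}{\|x_0-\alpha\|^p}>0. \tag{9}$$

We first need an algebraic fact. Write $N_e=\{B\in S:B(e,e)=0\}$. The set $\Omega$ of vectors for which $\dim N_e$ is minimal is open and dense.

**Lemma 2.** *If $S$ has no separating vector, every nonempty open subset of $\Omega$ contains a vector $e$ such that $B(e,\cdot)\ne0$ for some $B\in N_e$.*

**Proof.** On $\Omega$, the spaces $N_e$ have constant positive dimension. They therefore admit a smooth nonzero local section $e\mapsto B_e$.

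Suppose that $B(e,\cdot)=0$ for all $B\in N_e$ and all $e$ in an open set. Differentiating $B_e(e,\cdot)=0$ in a direction $v$ gives

$$\dot B(e,\cdot)+B_e(v,\cdot)=0,\qquad \dot B\in S.$$

Evaluation at $e$ shows that $\dot B\in N_e$, so $\dot B(e,\cdot)=0$. Hence $B_e(v,\cdot)=0$ for every $v$, a contradiction. □

**Proof of Theorem 2.** We choose the nonlinear part of $F$ at random and estimate how precisely the data locate the zero.

*Step 1. Choices.* In cases (i) and (iii), fix a nonempty finite list of rank-one elements $w_i\otimes b_i^2\in S_{\mathbb C}$, spanning $S_{\mathbb C}$ if this is possible. In case (ii), the list is empty. Let $\mathcal B$ consist of the $b_i$ and the coordinate functionals.

Choose $e\ne0$ with $b_i(e)\ne0$ for all $i$. In cases (ii) and (iii), Lemma 2 allows us to require also that $e\in\Omega$ and that there are $B_*,Q_*\in S$ with

$$B_*(e,e)=0,\qquad B_*(e,\cdot)\ne0,\qquad Q_*(e,e)\ne0.$$

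Here $Q_*$ exists because $S\ne0$ and $\dim N_e$ is minimal.

Call an invertible matrix $A$ admissible if each real-linear map

$$\Lambda_i(\zeta)=b_i\big(A^{-1}\operatorname{Re}(\zeta w_i)\big),\qquad\zeta\in\mathbb C,$$

is nonzero and if, in cases (ii) and (iii),

$$b\big(A^{-1}B_*(e,A^{-1}Q_*(e,e))\big)\ne0\qquad(b\in\mathcal B). \tag{10}$$

Each requirement fails only within the zero set of a nonzero polynomial in $A^{-1}$. For (10), this is seen by replacing $A^{-1}$ with a generic rank-one map $u\mapsto\lambda(u)v$, which gives $b(v)\,\lambda(B_*(e,v))\,\lambda(Q_*(e,e))\neq0$. Thus almost every $A$ is admissible.

*Step 2. A random equation.* Fix $a\in\mathbb R^m$, an admissible $A$, a number $M>0$, and an inner product on $V$. Let $h$ be a standard Gaussian element of $V$. For $\varepsilon>0$, set

$$x_0=a-\varepsilon e,\qquad F(x_0+u)=A(u-\varepsilon e)+h(u). \tag{11}$$

Write $y_k=x_k-x_0$. The data at $x_0$ do not depend on $h$, so $y_1$ is not random.

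Let $Q(u,u)$ be the quadratic part of $h$. For $\|h\|<M$ and small $\varepsilon$, the implicit function theorem gives a zero $\alpha=x_0+\xi$, smooth in the parameters, with

$$\xi=\varepsilon e-\varepsilon^2A^{-1}Q(e,e)+O(\varepsilon^3),\qquad F'(\alpha)=A+2\varepsilon Q(e,\cdot)+O(\varepsilon^2). \tag{12}$$

These estimates are uniform in $h$. The derivative of $\xi$ with respect to $h$ in a direction $g\in V$ is

$$\partial_g\xi=-F'(\alpha)^{-1}g(\xi). \tag{13}$$

Let $\mu(E)$ denote the probability of $E\cap\{\|h\|<M\}$. As $\varepsilon$ runs through a sequence tending to zero, write $Z\succeq\varepsilon^t$ if

$$\lim_{\eta\to0}\limsup_{\varepsilon\to0}\mu(|Z|<\eta\varepsilon^t)=0.$$

Such relations can be multiplied. Also, a relation holds along a sequence if every subsequence has a further subsequence along which it holds. In Steps 3–5 we prove

$$\|\xi-y_{n-1}\|\succeq\varepsilon^p, \tag{14}$$

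and we may pass to subsequences in doing so.

*Step 3. Perturbations that leave the data unchanged.* For $0\le k\le n-2$ and $b\in\mathcal B$, put

$$I_k=\{g\in V:g(y_1)=\dots=g(y_k)=0\},\qquad \sigma_k(b)=\max_{g\in I_k,\ \|g\|\le1}|b(\partial_g\xi)|,$$

with $I_0=V$. We claim that

$$\sigma_k(b)\succeq\varepsilon^t\quad\Longrightarrow\quad b(\xi-y_{k+1})\succeq\varepsilon^t. \tag{15}$$

Condition on the data at $x_0,\dots,x_k$. This fixes $y_{k+1}$, the space $I_k$, and the component of $h$ orthogonal to $I_k$. The component in $I_k$ remains standard Gaussian. This follows by induction, since the next value reveals exactly the projection onto $I_k\ominus I_{k+1}$, which is independent of the projection onto $I_{k+1}$.

Let $\nu=\dim V$, and take an orthonormal basis of $I_k$. If $\sigma_k(b)\ge\tau\varepsilon^t$, then some basis vector $g$ and some $\beta\in\{\operatorname{Re}b,\operatorname{Im}b\}$ satisfy

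$$|\beta(\partial_g\xi)|\ge\tau\varepsilon^t/(2\nu).$$

For a given pair $(g,\beta)$, write $h=h_0+\theta g$ with $h_0\perp g$, fix $h_0$, and let $f(\theta)=\beta(\xi)$. A solution of $f(\theta)=c$ with $f'(\theta)\ne0$ gives a nondegenerate solution $(u,\theta)$ of

$$A(u-\varepsilon e)+h_0(u)+\theta g(u)=0,\qquad\beta(u)=c.$$

Indeed, by (13) the Jacobian determinant of this system is $f'(\theta)\det F'(\alpha)$. By Bézout's inequality there are at most $(n+1)^m$ such solutions for each $c$. The change of variables formula then shows that

$$\{\theta:\ |f(\theta)-\beta(y_{k+1})|<\eta\varepsilon^t,\ \ |f'(\theta)|\ge\tau\varepsilon^t/(2\nu)\}$$

has length at most $4\nu(n+1)^m\eta/\tau$. The Gaussian density is less than one. Summing over the pairs $(g,\beta)$ and removing the conditioning, we get

$$\mu\big(|b(\xi-y_{k+1})|<\eta\varepsilon^t\big)\le\mu\big(\sigma_k(b)<\tau\varepsilon^t\big)+8\nu^2(n+1)^m\eta/\tau.$$

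The choice $\tau=\sqrt\eta$ proves (15).

*Step 4. Rank-one perturbations.* Let $(w,b,\Lambda)=(w_i,b_i,\Lambda_i)$, and define

$$\omega(\zeta)=\zeta^2\prod_{j=1}^k\frac{\zeta-b(y_j)}{1+|b(y_j)|},\qquad g_c(u)=\operatorname{Re}\big(c\,\omega(b(u))\,w\big),\quad c\in\{1,\sqrt{-1}\}.$$

The second derivative of $g_c$ is the real part of a complex multiple of $w\otimes b^2$, so it lies in $S$. The degree of $g_c$ is at most $k+2\le n$. Hence $g_c\in I_k$, and $\|g_c\|$ is bounded independently of the nodes.

With $\zeta=\omega(b(\xi))$, equations (12) and (13) give

$$b(\partial_{g_c}\xi)=-\Lambda(c\zeta)+O(\varepsilon|\zeta|).$$

Since $\Lambda\ne0$, one of the two choices of $c$ makes the modulus at least a fixed positive multiple of $|\zeta|$ for small $\varepsilon$. When $|b(\xi)|\le1$, we also have

$$\frac{|b(\xi-y_j)|}{1+|b(y_j)|}\ge\frac13\min\{1,|b(\xi-y_j)|\}.$$

As $b(e)\ne0$, it follows that

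$$\sigma_k(b)\ge c_0\,\varepsilon^2\prod_{j=1}^k\min\{1,|b(\xi-y_j)|\}$$

for a constant $c_0>0$. By (15), for positive exponents $p_j$,

$$b(\xi-y_j)\succeq\varepsilon^{p_j}\ \ (1\le j\le k)\quad\Longrightarrow\quad b(\xi-y_{k+1})\succeq\varepsilon^{2+p_1+\dots+p_k}. \tag{16}$$

Starting from $k=0$, we obtain $p_k=2^k$. This proves (14) in case (i).

*Step 5. The loss at the second substep.* Suppose that $S$ has no separating vector. Along a subsequence, the spaces $N_{y_1}$ converge to a subspace $N\subset S$ with $\dim N\ge\dim N_e$.

Given $B\in N$, choose $B_\varepsilon\in N_{y_1}$ with $B_\varepsilon\to B$. Then $g(u)=B_\varepsilon(u,u)$ belongs to $I_1$. By (12) and (13),

$$
\begin{aligned}
-b(\partial_g\xi)={}&\varepsilon^2\,bA^{-1}B_\varepsilon(e,e)\\
&-2\varepsilon^3\,bA^{-1}\Big(B\big(e,A^{-1}Q(e,e)\big)+Q\big(e,A^{-1}B(e,e)\big)\Big)+o(\varepsilon^3),
\end{aligned}\tag{17}
$$

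uniformly for $\|h\|<M$. The first term is not random.

If $N=N_e$, take $B=B_*$. By (10), the coefficient of $\varepsilon^3$ is a nonzero linear function of the Gaussian vector $h$. The probability that it lies within $\eta$ of any prescribed number is $O(\eta)$. Thus $\sigma_1(b)\succeq\varepsilon^3$, and (15) gives

$$b(\xi-y_2)\succeq\varepsilon^3 \tag{18}$$

for every $b\in\mathcal B$.

If $N\ne N_e$, the dimension inequality gives $B\in N$ with $B(e,e)\ne0$. By (17), $\sigma_1(b)\succeq\varepsilon^2$ for some coordinate functional $b$, so (18) holds for that $b$. This proves (14) in case (ii).

In case (iii), we need (18) for one of the functionals $b_i$.

Suppose first that the start is superlinear. The data at $x_0$ are those of the affine map $A(x-a)$, so $y_1/\varepsilon\to e$. Passing to the limit in $B_\varepsilon(y_1/\varepsilon,y_1/\varepsilon)=0$ gives $N\subset N_e$. Hence $N=N_e$, and (18) holds for every $b_i$.

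Suppose instead that the elements $w_i\otimes b_i^2$ span $S_{\mathbb C}$. Along a subsequence, one of two alternatives holds.

- We have $b_i(y_1)/\varepsilon\to b_i(e)$ for all $i$. Then $B(y_1/\varepsilon,y_1/\varepsilon)\to B(e,e)$ uniformly on bounded subsets of $S$, and again $N=N_e$.
- For some $i$, the quantity $|b_i(y_1)/\varepsilon-b_i(e)|$ is bounded away from zero. Then $b_i(\xi-y_1)\succeq\varepsilon$, and (16) gives (18) for this $b_i$.

For a suitable $b_i$, we can therefore continue (16) from $p_1=2$ and $p_2=3$. This yields $p_k=7\cdot2^{k-3}$ for $k\ge3$, and proves (14) in case (iii).

*Step 6. Passage to a fixed equation.* Let $\varepsilon=1/j$, and consider the Borel function

$$R_\varepsilon(a,A,h)=\|x_{n-1}-\alpha\|/\varepsilon^p$$

for the problem (11). On bounded subsets of $V$, Lebesgue measure is at most a constant times Gaussian measure. Hence (14), Fubini's theorem, the reverse Fatou lemma and dominated convergence give

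$$\lim_{\eta\to0}\limsup_{\varepsilon\to0}\operatorname{meas}\big(K'\cap\{R_\varepsilon<\eta\}\big)=0 \tag{19}$$

for every compact $K'\subset\mathbb R^m\times GL_m(\mathbb R)\times V$.

Expand the map (11) at its zero as $F(x)=\tilde A(x-\alpha)+\tilde h(x-\alpha)$. Then $\tilde h\in V$. The map $T_\varepsilon(a,A,h)=(\alpha,\tilde A,\tilde h)$ tends to the identity in $C^1$ on compact sets. Given a compact set $K$ and small $\varepsilon$, it therefore has an inverse on $K$, with values in a fixed compact neighborhood $K'$ and Jacobian close to one.

For a triple in $K$, this inverse describes the same equation, with a starting point at distance $(1+o(1))\varepsilon\|e\|$ from $\alpha$. If (9) fails for the triple, then $R_\varepsilon\circ T_\varepsilon^{-1}\to0$ there. By Fatou's lemma, the subset of $K$ on which this happens has measure at most

$$2\limsup_{\varepsilon\to0}\operatorname{meas}\big(K'\cap\{R_\varepsilon<\eta\}\big)$$

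for every $\eta>0$. By (19), it is a null set. □

We can now state the classification.

**Theorem 3.** *For every space $S$ of symmetric bilinear maps $\mathbb R^m\times\mathbb R^m\to\mathbb R^m$, the following are equivalent.*

*(a) $S$ has a separating vector.*

*(b) Some three-evaluation method has order greater than three on $\mathcal F(S)$.*

*(c) For every $n\ge2$, some $n$-evaluation method has order $2^{n-1}$ on $\mathcal F(S)$.*

*If $\mathcal F(S)$ contains a map that is not a polynomial, then no $n$-evaluation method has order greater than $2^{n-1}$, and (a)–(c) are also equivalent to:*

*(d) For some $n\ge3$, an $n$-evaluation method with a superlinear start has order $2^{n-1}$ on $\mathcal F(S)$.*

*If, in addition, $S_{\mathbb C}$ is spanned by rank-one elements, the requirement of a superlinear start can be removed from (d).*

**Proof.** Theorem 1 and Remark 1 show that (a) implies (c) and (d). Clearly (c) implies (b). By Theorem 2(ii), (b) implies (a).

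The other assertions follow from Theorem 2(i) and (iii), once we know that $\mathcal F(S)$ consists of polynomials whenever $S_{\mathbb C}$ has no rank-one element. This is a classical criterion (see [15]), and we recall its proof.

Write the condition $F''(x)\in S$ as $\mathcal P(\partial)F=0$, where $\mathcal P$ is a matrix of quadratic forms with $m$ columns. We have $\mathcal P(b)w=0$ exactly when $w\otimes b^2\in S_{\mathbb C}$. If there is no rank-one element, the $m\times m$ minors of $\mathcal P$ have no common zero in $\mathbb C^m\setminus\{0\}$. By the Nullstellensatz, the ideal they generate contains all monomials of some degree $d$. By Cramer's rule, each minor, read as a differential operator, annihilates each component of $F$. Hence $F^{(d)}=0$. □

**Remark 3.** A separating vector $e$ forces a structure in one variable. Contraction with $e$ is injective from $S_{j+1}$ to $S_j$, so the dimensions $\dim S_j\le\dim S\le m$ are eventually constant. For large $j$, these contractions identify all $S_j$ with one space. Contraction with $x$ becomes a matrix $J_x$ on this space, linear in $x$, and these matrices commute. With $\pi(T)=T(e,\dots,e)$, we have $T(x,\dots,x)=\pi(J_x^jT)$ for $T\in S_j$. Up to a polynomial, an analytic member of the class is therefore a power series in a single variable from a commutative algebra.

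**Remark 4.** Theorems 2 and 3 concern one Jacobian, taken at the starting point, and do not cover methods with further Jacobians. For $n\ge4$ and a general $S$ without a separating vector, they do not determine the exact maximal order.

## 4. Examples

**Example 1.** Let $F(u,v)=(u+v^2,\ v+u^2)$ and $\alpha=0$. Put $B(a)h=(a_2h_2,a_1h_1)$, so that $F[a,b]=I+B(a+b)$. Write $O_j$ for $O(\|x\|^j)$. From $x=(u,v)$, method (2) gives

$$y=(v^2,u^2)+O_3,\qquad z=(u^4,v^4)+O_5.$$

Let $P=F[z,y]$ and $\Delta=F[z,x]-P=B(x-y)$. The operator applied to $F(z)$ in (2) equals $(P-\Delta P^{-1}\Delta)^{-1}$. Therefore

$$x_+=\big(B(y)-B(x)^2\big)z+O_7=uv(v^3-u^3)\,(u,-v)+O_7.$$

Thus (2) has order six here. On the other hand, $F''$ lies in the space spanned by the quadratic maps $(v^2,0)$ and $(0,u^2)$, for which $(1,1)$ is separating. Method $M_4$ has order eight on this whole class.

**Example 2.** Prescribe index sets $J_1,\dots,J_m$, not all empty, and let $F_i$ be an affine function plus an arbitrary smooth function of the variables in $J_i$. The corresponding space $S$ is spanned by rank-one elements.

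If every $J_i$ has at most one element, then $(1,\dots,1)$ is separating. If some $J_i$ has two or more, the $i$th component admits at least three independent quadratic forms, and no vector is separating. Hence, for each $n\ge3$, an $n$-evaluation method of order $2^{n-1}$ exists exactly when every equation is nonlinear in at most one unknown. In particular, none exists for the class of all systems with $m\ge2$.

**Example 3.** Let $E$ be the nonempty edge set of a simple graph on $\{1,\dots,m\}$, and let $e_i$ be the coordinate vectors. Consider the network equations

$$F(x)=Lx+c+\sum_{ij\in E}\varphi_{ij}(x_i-x_j)(e_i-e_j).$$

Here $S$ is spanned by the linearly independent rank-one elements $(e_i-e_j)\otimes(x_i-x_j)^2$. Every member of $\mathcal F(S)$ has the displayed form locally, because the Hessian of its $i$th component is diagonal in the independent variables $x_i-x_j$.

A separating vector exists exactly when the vectors $e_i-e_j$, $ij\in E$, are linearly independent. Thus, for each $n\ge3$, an optimal $n$-evaluation method exists if and only if the graph is a forest.

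**Example 4.** The bounds in Theorem 2(ii) and (iii) are attained. On $\mathbb R^3$, with coordinates $(u,v,t)$, let $S$ be spanned by the quadratic maps

$$(u^2,0,0),\qquad(0,uv,0),\qquad(0,ut,0).$$

The first has rank one. The values of the other two are always linearly dependent, so there is no separating vector. All third derivatives of the second component of a member of $\mathcal F(S)$ vanish. The members are therefore affine maps plus $(\varphi(u),\,cuv+c'ut,\,0)$, with constants $c,c'$.

Take a Newton step for $x_1$, and let $x_2=x_1-F'(x_0)^{-1}F(x_1)$. These substeps have orders two and three. By arbitrarily small shifts, we may arrange that all nodes have distinct first coordinates, and that the $(v,t)$ parts of $x_1-x_0$ and $x_2-x_0$ are independent. The data then determine $c$ and $c'$, and hence $P_k$ for $k\ge2$.

For $k\ge2$, let $x_{k+1}$ be the zero of $P_k$ near $x_0$, up to such a shift. The polynomial $P_k$ has bounded coefficients and $P_k'(x_0)=F'(x_0)$. So (5), applied at $\alpha$, gives

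$$\|x_{k+1}-\alpha\|=O\Big(\|x_0-\alpha\|\prod_{j=0}^k\|x_j-\alpha\|\Big).$$

The successive orders are $2,3,7,14,28,\dots$

## 5. Applications

A system outside the favorable classes can often be moved into one by adding unknowns. Suppose that $F:D\subset\mathbb R^m\to\mathbb R^m$ is computed by a program

$$v_i=\varphi_i\big(\ell_i(x,v_1,\dots,v_{i-1})\big)\quad(1\le i\le s),\qquad F(x)=L(x,v), \tag{20}$$

where $\ell_i$ and $L$ are known affine maps and each $\varphi_i$ is a function of one real variable. Products are included through $ab=((a+b)^2-(a-b)^2)/4$, and quotients through the reciprocal. Thus (20) covers every system written with arithmetic operations and functions of one variable.

**Theorem 4.** *Let $n\ge2$, and let $\alpha$ be a regular zero of (20). Assume that each $\varphi_i$ is $C^n$ near its argument at $\alpha$, and that $\varphi_i$ and $\varphi_i'$ can be evaluated individually. Then there is an iteration without memory of local order at least $2^{n-1}$ that evaluates each $\varphi_i$ at $n-1$ points and each $\varphi_i'$ at one point. It uses no other information about these functions.*

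**Proof.** Let $b_i$ be the linear part of $\ell_i$. We may assume $b_i\ne0$, since otherwise $v_i$ is a constant found by one evaluation. Define

$$\widehat F(x,v)=\Big(L(x,v),\ \big(v_i-\varphi_i(\ell_i(x,v))\big)_{i=1}^s\Big).$$

Its second derivative lies in the span of the elements $e_{m+i}\otimes b_i^2$. Every vector on which no $b_i$ vanishes is separating.

Let $v(x)$ be the vector of intermediate values in (20). Then $(\alpha,v(\alpha))$ is a zero of $\widehat F$. The derivative of the last $s$ equations with respect to $v$ is triangular with unit diagonal, and its Schur complement is $F'(\alpha)$. This zero is therefore regular.

Given $x_0$, compute $v(x_0)$. The same evaluations give $\widehat F(x_0,v(x_0))$. Apply one iteration of $M_n$ to $\widehat F$ from this point, and return the $x$ component. The evaluation count is as stated. The initial error is $O(\|x_0-\alpha\|)$, so Theorem 1 gives a final error $O(\|x_0-\alpha\|^{2^{n-1}})$. □

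The order in Theorem 4 does not depend on the number of unknowns or on the length of the program. It cannot be raised for all programs, since a single equation is a special case, to which Theorem 2(i) applies. The count concerns evaluations only; each iteration also solves $n-1$ linear systems.

The same device applies in function spaces. Consider the Hammerstein equation

$$x-K\varphi(\cdot,x(\cdot))=f$$

in $C[0,1]$, where $K$ is a bounded linear operator, and $\varphi$ and its first $n$ derivatives in the second variable are continuous. Put

$$\widehat F(x,v)=\big(x-Kv-f,\ v-\varphi(\cdot,x(\cdot))\big).$$

Its second derivative belongs to the closed space of maps $((h,h'),(k,k'))\mapsto(0,chk)$ with $c\in C[0,1]$. A vector is separating whenever its first component is nonzero at every rational point, and such vectors form a dense $G_\delta$ set. A regular solution again gives a regular zero of $\widehat F$.

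Theorem 1 therefore yields order $2^{n-1}$ from $n-1$ evaluations of the superposition operator and one evaluation of its derivative. With $n=4$, this result and Theorem 4 provide methods of order eight for all five test problems of [4].
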